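# Relative stability of relative entropy in Bayesian density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_n$ be the Bayes density estimate for an arbitrary prior, and let $r_n$ be the expectation of its relative entropy error $D(f,f_n)$ under the true density $f$. The following holds for prior-almost every $f$ on $\mathbb R^d$ that lies in some $L_p$, $p>1$, and has a moment of some positive order. The mean absolute deviation of the error, averaged over the sample sizes from $n$ to $2n$, is $O\big(r_n^{2/3}(\ln n/n)^{1/3}+\ln n/n\big)$, and some priors attain this order. If $nr_n/\ln n\to\infty$, then $D(f,f_n)/r_n\to1$ in mean along a set of sample sizes of logarithmic density one. If $r_n$ is also regularly varying, the convergence holds along all sample sizes, and any given competing estimate has an error below $(1-\delta)r_n$ only with vanishing probability. The same method gives a strong converse at the exact minimax risk $R_n$ for every convex class of densities on a cube that is bounded away from zero and infinity and has $nR_n/\ln n\to\infty$.

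## I Introduction

Density estimates are usually compared through their expected errors, although the statistician has one sample and incurs one realization of the error. The comparison is justified when the error is *relatively stable*, that is, when its ratio to its expectation tends to one. For the $L_1$ error of the kernel estimate this was established by Devroye (1988). Results of this kind generally rest on the small influence that one observation has on the estimate.

We measure the error by the relative entropy

$$D(f,g)=\int f\ln\frac fg .$$

Berlinet, Györfi and van der Meulen (1997) studied this criterion for the modified histogram of Barron (1988) with $m$ cells. They split the error into its expectation and a random part. Under mild conditions they showed that the random part is asymptotically normal on the scale $\sqrt m/n$, with a variance bound that depends neither on the density nor on the dimension. For $m=n^{1/3}$ this scale is $n^{-5/6}$, against $n^{-2/3}$ for the expected error at a smooth univariate density. They concluded that the expectation alone describes the error.

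Barron's estimate is the Bayes estimate for one particular prior, the uniform law on the cell probabilities. We ask whether their conclusion is a property of histograms or of Bayes estimates in general. For a general prior there is no usable formula for the error, and a single observation can change the estimate completely. Neither bounded differences nor a decomposition into independent cells is then available.

We prove that the conclusion extends to every prior, for prior-almost every density satisfying a mild tail condition. Let $r_n$ denote the expected error at the true density. On average over sample sizes, the random part is at most of order

$$r_n^{2/3}\Big(\frac{\ln n}{n}\Big)^{1/3}+\frac{\ln n}{n}.$$

So the error is relatively stable at most sample sizes as soon as $r_n$ is of larger order than $\ln n/n$. Examples show that the bound is sharp, including the logarithm, and that the threshold $\ln n/n$ cannot be lowered. In particular, the order $\sqrt{r_n/n}$ found for the histogram is not universal.

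The proof rests on an exponential bound for the lower tail of the error of an arbitrary estimate. When the risk has no abrupt drops as a function of $n$, this bound also gives strong converses, with the exact constant, for the Bayes and minimax problems.

## II Relative entropy of Bayes estimates

Densities are taken with respect to a fixed σ-finite measure on a measurable space $\mathcal X$. The main example is the Lebesgue measure on $\mathbb R^d$. The observations $X_1,X_2,\dots$ are i.i.d. with density $f$. The symbols $P$ and $E$ refer to this law, **with $f$ fixed**. An estimate $\hat f_n$ is a jointly measurable function of $x$ and $X_1,\dots,X_n$ which is a density in $x$.

A prior $\Pi$ is a probability measure on a jointly measurable family of densities. Put $\pi_0=1$ and

$$\pi_n(x_1,\dots,x_n)=\int f(x_1)\cdots f(x_n)\,\Pi(df).$$

The Bayes estimate is

$$f_n(x)=\frac{\pi_{n+1}(X_1,\dots,X_n,x)}{\pi_n(X_1,\dots,X_n)}. \tag{1}$$

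We fix a reference density $g$, and set $f_n=g$ if the denominator is zero or infinite. For $\Pi$-almost every $f$ this event has probability zero. The expected error and the size of the random part are

$$r_n=ED(f,f_n),\qquad \Delta_n=E\,|D(f,f_n)-r_n| .$$

Both depend on $f$. We also write

$$\bar r_{n,k}=\frac1k\sum_{m=n+k}^{n+2k-1}r_m,\qquad \beta(b)=\int_{\{f>e^bg\}}f .$$

A convenient tail condition is

$$\int f\,(f/g)^{\alpha}<\infty\quad\text{for some }\alpha>0. \tag{2}$$

It implies $D(f,g)<\infty$ and $\beta(b)=O(e^{-\alpha b})$. On $\mathbb R^d$, take $g$ proportional to $(1+|x|)^{-d-1}$. By the Cauchy–Schwarz inequality, (2) then holds for every $f$ that lies in some $L_p$, $p>1$, and has a moment of some positive order.

Let us review what is known about the random part. In a regular parametric model, $2nD(f,f_n)$ has a chi-square limit, so the error is not relatively stable. Watanabe (2009) obtains limit laws for singular parametric models. For the add-one rule, which is the discrete form of Barron's estimate, Canonne, Sun and Suresh (2023) and Mourtada (2025) give finite sample deviation bounds. For Gaussian priors in Gaussian models, Cox (1993) and Freedman (1999) prove asymptotic normality of the squared error by explicit computation.

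In statistical physics, relative stability is called self-averaging (Seung, Sompolinsky and Tishby (1992)). Barbier and Panchenko (2022) prove concentration of overlaps for priors with independent coordinates, on average over a small perturbation of the model. Our average over sample sizes plays a similar role.

For arbitrary priors, the results known to us concern consistency, rates, and expected or cumulative errors (Doob (1949), Barron (1987), Haussler and Opper (1997)). They do not show that the error at a given sample size is close to its expectation.

We need one classical fact, the competitive optimality of mixture codes (Barron (1985), Feder and Merhav (1996)). Let $Q(z\mid x)$ be a conditional density of $z\in\mathcal X^k$ given $x\in\mathcal X^N$, and put

$$\mathcal D(Q)=E\,D\big(f^{\otimes k},Q(\cdot\mid X_1,\dots,X_N)\big).$$

**Lemma 1** *For every prior, every $Q$ and every $t>0$,*

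$$\Pi\Big\{f:\ \sum_{m=N}^{N+k-1}r_m>\mathcal D(Q)+t\Big\}\le e^{-t}.$$

All lemmas are proved in Section IV.

**Remark 1.** Barron and Hengartner (1998) use cumulative bounds of this type to limit superefficiency in expectation. Lower bounds in probability have been obtained by testing arguments and worked out for particular models; see Venkataramanan and Johnson (2018), Ma, Verchand and Samworth (2024) and Esposito (2026). Theorem 3 below takes a different route. It reaches the exact risk constant without requiring its value to be known.

## III Relative stability of the relative entropy

Our main hypothesis says that the information in any one observation is negligible compared with $nr_n$:

$$\ln n+\max_{i\le n}\ln^+\frac{f(X_i)}{g(X_i)}=o_P(nr_n). \tag{3}$$

Under (2) this is equivalent to $nr_n/\ln n\to\infty$. It also holds if $r_n\ge cn^{-\gamma}$, with $c>0$ and $0<\gamma<1$, and $\ln^+(f/g)(X_1)$ has a finite moment of order $1/(1-\gamma)$.

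For statements at all sample sizes we exclude abrupt drops of the expected error:

$$\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \min_{n\le m\le(1+\epsilon)n}\frac{r_m}{r_n}=1. \tag{4}$$

Every regularly varying sequence satisfies (4). Recall that a set $A$ of integers has logarithmic density one if $\sum_{m\in A,\,m\le n}1/m\sim\ln n$.

**Theorem 1** *Let $\Pi$ be any prior and $g$ any density. For $\Pi$-almost every $f$ satisfying $D(f,g)<\infty$ and (3),*

$$E\left|\frac{D(f,f_n)}{ED(f,f_n)}-1\right|\longrightarrow0 \tag{5}$$

*as $n\to\infty$ through a set of logarithmic density one, which may depend on $f$. If (4) also holds, then (5) holds along all integers.*

The quantitative version is a finite sample statement, in which the prior may depend on $n$.

**Theorem 2** *Let $\Pi$ be any prior, $g$ any density and $n\ge2$. There is a set of prior probability at least $1-6/n^2$ on which the following holds whenever $r_n<\infty$. For all $b\ge\ln(4n)$ and all integers $1\le k\le n$,*

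$$\Delta_n\le2(r_n-\bar r_{n,k})^++\frac{84\,nb}{k^2}+4n\beta(b)\,r_n, \tag{6}$$

*and*

$$\frac1n\sum_{m=n}^{2n-1}\Delta_m\le28\,r_n^{2/3}\Big(\frac bn\Big)^{1/3}+\frac{12b+4r_n}{n}+8n\beta(b)\,r_n. \tag{7}$$

*Consequently, for a fixed prior and $\Pi$-almost every $f$ satisfying (2),*

$$\frac1n\sum_{m=n}^{2n-1}\Delta_m=O\Big(r_n^{2/3}\Big(\frac{\ln n}{n}\Big)^{1/3}+\frac{\ln n}{n}\Big). \tag{8}$$

The next result contains the strong converses.

**Theorem 3** *Let $\{\hat f_n\}$ be any sequence of estimates.*

*(a) For every prior $\Pi$, and $\Pi$-almost every $f$ satisfying $D(f,g)<\infty$, (3) and (4),*

$$P\{D(f,\hat f_n)\le(1-\delta)r_n\}\longrightarrow0\quad\text{for all }\delta>0.$$

*If moreover (2) holds and $nr_n/\ln^2n\to\infty$, then $\liminf_n D(f,\hat f_n)/r_n\ge1$ almost surely.*

*(b) Let $\mathcal F$ be a class of densities with $f\le Cg$ for all $f\in\mathcal F$. Let $R_n$ be its minimax expected relative entropy error, and assume $nR_n/\ln n\to\infty$. If $\{R_n\}$ satisfies (4), then*

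$$\sup_{f\in\mathcal F}P\{D(f,\hat f_n)>(1-\delta)R_n\}\longrightarrow1\quad\text{for all }\delta>0.$$

*Here (4) is automatic if $\mathcal F$ is convex, contains $g$, and all its members satisfy $f\ge cg$ for one constant $c>0$.*

The last theorem shows that (8) is sharp and that the restrictions in Theorem 1 are needed.

**Theorem 4** *Let $g$ be uniform on $[0,1]$ and let $0<\gamma<1$. Each of the following occurs for some prior on a family of densities on $[0,1]$.*

*(a) (The rate.) Every $f$ in the family satisfies (2) and $r_n\asymp n^{-\gamma}\ln n$, and $\Delta_n\ge c\,r_n^{2/3}(\ln n/n)^{1/3}$ for some $c>0$ and all large $n$.*

*(b) (The exceptional sample sizes.) Every $f$ satisfies (2) and (3), but $\limsup\Delta_n/r_n>0$.*

*(c) (The term $\ln n$.) Every $f$ is bounded by $3$ and $r_n\asymp\ln n/n$, but $\liminf\Delta_n/r_n>0$.*

*(d) (The maximum in (3).) Every $f$ satisfies $D(f,g)<\infty$, $r_n\asymp n^{-\gamma}$, and (3) with $O_P$ in place of $o_P$, but $\liminf\Delta_n/r_n>0$.*

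*(e) (The exceptional densities.) One bounded $f$ in the family has $r_n\asymp n^{-\gamma}$, and so satisfies (3), but $\liminf\Delta_n/r_n>0$.*

**Remark 2.** When $r_n\asymp n^{-2/3}$, the bound (8) is of order $n^{-7/9}(\ln n)^{1/3}$, compared with $n^{-5/6}$ for the histogram. The limit theorem of Berlinet, Györfi and van der Meulen (1997) is not a special case of our results. It concerns a single estimate and has no exceptional set of densities. By Theorem 4(e), such a set is unavoidable for arbitrary priors.

**Remark 3: Application to classification.** Suppose that each observation consists of a feature with an arbitrary law $\xi$ and a label taking $c$ values. Put any prior on the conditional law of the label, for instance one defined by a Gaussian process or a neural network. Take the product of $\xi$ and the counting measure as dominating measure, and $g=1/c$. The estimate (1) does not involve $\xi$, and $D(f,f_n)$ is its excess logarithmic loss. Since $f\le cg$, Theorem 2 applies with $b=\ln\max(4n,c)$ and $\beta(b)=0$. No condition on the features or on the size of the model is needed.

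**Remark 4.** The exponent in (8) has the following heuristic explanation. Suppose that an estimate has error at most $r$ with moderate probability. From $n+k$ observations, form many samples of size $n$ by random deletions and a few insertions. A fraction $\exp(-O(nb/k))$ of these samples should give error at most $r$. With $k$ further observations we can exploit them at a cost of order $nb/k^2$.

Thus an error obtained by luck at time $n$ becomes an expected error by time $n+2k$, and in expectation the Bayes estimate cannot be beaten. Balancing $nb/k^2$ against the typical decrease $kr_n/n$ of the expected error gives (8).

The following inequality makes this precise. It involves no prior. For given $n$, $k$ and $b$ we write

$$\lambda=\frac{k^2}{20\,nb},\qquad \Omega=\{f(X_i)\le e^bg(X_i)\ \text{ for }i=1,\dots,2n\}.$$

**Proposition** *Let $n\ge2$, $1\le k\le n$, and let $\hat f_n$ be any estimate. There is a conditional density $Q$ of $k$ observations given $n+k$ earlier ones, depending only on $\hat f_n$, $g$ and $k$, such that for every density $f$ and every $b\ge\ln(2n)$,*

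$$E\big[e^{-\lambda D(f,\hat f_n)}1_\Omega\big]\le2e^{21/20}\,e^{-\lambda\mathcal D(Q)/k}. \tag{9}$$

**Proof.** Put $N=n+k$, and adjoin to $\mathcal X$ a symbol $*$ that stands for a deleted observation. Let $\mu$ and $\nu$ be the laws with densities $f$ and $g$. Define a Markov kernel and a probability measure on $\mathcal X\cup\{*\}$ by

$$M(x,\cdot)=\frac{n\delta_x+k\delta_*+\nu}{N+1},\qquad \bar\mu=\frac{n\mu+k\delta_*}{N}.$$

Let $X=(X_1,\dots,X_N)$, and let $Y$ have law $\bar\mu^{\otimes N}$.

The main tool is a reverse hypercontractive inequality for $M$. Such inequalities originate with Borell (1982) and were developed by Mossel, Oleszkiewicz and Sen (2013). Their use for strong converses in information theory is due to Liu, van Handel and Verdú (2018). The usual kernel resamples from $\mu$. We need one that does not depend on $\mu$.

**Lemma 2** *Let $b\ge\ln(2n)$ and $0<p\le k/(10Nb)$. Let $F:(\mathcal X\cup\{*\})^N\to[0,1]$ be measurable, and suppose it vanishes whenever a coordinate lies in $B=\{f>e^bg\}$. Then*

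$$E\big[(M^{\otimes N}F(X))^{-p}\big]\le\frac{e^{1+p}}{E[F(Y)^p]}.$$

For $y\in(\mathcal X\cup\{*\})^N$, let $h_y$ be the estimate $\hat f_n$ computed from the first $n$ coordinates of $y$ that differ from $*$. If there are fewer than $n$, let $h_y=g$. Define

$$Q(z\mid x)=\int\prod_{j=1}^kh_y(z_j)\,M^{\otimes N}(x,dy).$$

Let $F(y)=e^{-kD(f,h_y)}$ if no coordinate of $y$ lies in $B$, and $F(y)=0$ otherwise. Put $W(x)=M^{\otimes N}F(x)$. We use the standard bound for mixtures (cf. Haussler and Opper (1997))

$$D\big(f^{\otimes k},Q(\cdot\mid x)\big)\le-\ln W(x). \tag{10}$$

To verify it when $W(x)>0$, let $\rho(dy)=F(y)M^{\otimes N}(x,dy)/W(x)$. By Jensen's inequality,

$$\ln\frac{f^{\otimes k}(z)}{Q(z\mid x)}\le-\ln W(x)+\int\Big[\sum_{j=1}^k\ln\frac{f(z_j)}{h_y(z_j)}-kD(f,h_y)\Big]\rho(dy).$$

The last term integrates to zero against $f^{\otimes k}$. Fubini's theorem applies because $\int f|\ln(f/h)|\le D(f,h)+2$ and $\int D(f,h_y)\rho(dy)<\infty$.

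Take $p=\lambda/k=k/(20nb)$. This value is allowed in Lemma 2 and is at most $1/20$. The number of coordinates of $Y$ different from $*$ is binomial with mean $n$. An integer mean of a binomial law is also its median (Kaas and Buhrman (1980)), so this number is at least $n$ with probability at least $1/2$. Given their positions, these coordinates are i.i.d. with density $f$. Hence

$$E[F(Y)^p]\ge\tfrac12\,E\big[e^{-\lambda D(f,\hat f_n)}1_\Omega\big].$$

By (10), Jensen's inequality and Lemma 2,

$$e^{p\mathcal D(Q)}\le E[W(X)^{-p}]\le\frac{e^{1+p}}{E[F(Y)^p]}.$$

The last two displays give (9). ∎

Apply Lemma 1 with $t=4\ln n$ to each of the $n$ conditional densities $Q$ obtained for $k=1,\dots,n$. We have $\lambda t/k\le1/5$ and $2e^{5/4}<7$. Therefore, outside a set of prior probability at most $n^{-3}$,

$$E\big[e^{-\lambda D(f,\hat f_n)}1_\Omega\big]\le7e^{-\lambda\bar r_{n,k}}\qquad\text{for all }1\le k\le n,\ b\ge\ln(2n). \tag{11}$$

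**Proof of Theorem 2.** For fixed $f$ the sequence $r_n$ need not decrease, so we first find a substitute for monotonicity. Put

$$s_n=\min\{D(f,g),r_0,\dots,r_n\}.$$

For an integer interval $I\subset[n,3n)$, apply Lemma 1 to the sum of $r_m$ over $I$. Take $t=6\ln n$, and let $Q$ be a product of copies of one of $g,f_0,\dots,f_n$. There are $n(2n+1)(n+2)\le5n^3$ such choices of $I$ and $Q$. So outside a set of prior probability at most $5n^{-3}$,

$$\sum_{m\in I}r_m\le|I|\,s_n+6\ln n\qquad\text{for all integer intervals }I\subset[n,3n). \tag{12}$$

Let $G_n$ be the set on which both (12) and (11), with $\hat f_n=f_n$, are guaranteed. Then $\Pi(G_n)\ge1-6n^{-3}$. The set in the theorem is $G_n\cap\dots\cap G_{2n-1}$. On it, $r_n<\infty$ implies $r_m<\infty$ for $n\le m<3n$.

Write $L=D(f,f_n)$ and $U=(\bar r_{n,k}-L)^+1_\Omega$. By (11), $Ee^{\lambda U}\le8$, and so $EU\le(\ln8)/\lambda$. Moreover $\Delta_n=2E(r_n-L)^+$ and

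$$(r_n-L)^+\le(r_n-\bar r_{n,k})^++U+r_n1_{\Omega^c}.$$

Thus on $G_n$, for $b\ge\ln(2n)$,

$$\Delta_n\le2(r_n-\bar r_{n,k})^++\frac{84\,nb}{k^2}+2r_n\min\{1,2n\beta(b)\}. \tag{13}$$

This proves (6).

Now let $k\le n/2$ and $n\le m<2n$. By (12) at $m$, we have $\bar r_{m,k}\le r_m+6\ln(2n)/k$. Hence

$$(r_m-\bar r_{m,k})^+\le r_m-\bar r_{m,k}+\frac{6\ln(2n)}k .$$

For $k\le j<2k$, telescoping and (12) give

$$\sum_{m=n}^{2n-1}(r_m-r_{m+j})\le\sum_{m=n}^{n+j-1}r_m\le2ks_n+6\ln n .$$

Averaging over $j$, we obtain

$$\sum_{m=n}^{2n-1}(r_m-\bar r_{m,k})^+\le2ks_n+\frac{9n}{k}\ln(2n). \tag{14}$$

By (12), the average of $r_m$ over $[n,2n)$ is at most $r_n+6b/n$. Summing (13) over this range therefore yields

$$\frac1n\sum_{m=n}^{2n-1}\Delta_m\le\frac{4k}{n}r_n+\frac{177\,nb}{k^2}+\frac{12b}{n}+8n\beta(b)r_n .$$

Since $\Delta_m\le2r_m$, the left side is also at most $2r_n+12b/n$. This second bound settles the case $r_n=0$.

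Otherwise put $x=(b/(nr_n))^{1/3}$ and $k=\lceil4nx\rceil$. If $k\le n/2$, the first two terms on the right add up to at most $28xr_n+4r_n/n$, and (7) follows. If $k>n/2$, then $2<16x+4/n$, and (7) follows from the second bound.

By the Borel–Cantelli lemma, $\Pi$-almost every $f$ lies in $G_n$ for all large $n$. For such $f$ and $n$, (12) gives $r_n\le D(f,g)+6\ln n$. Under (2), the choice $b=\ln(4n)+2\alpha^{-1}\ln n$ gives $n\beta(b)=O(1/n)$, which proves (8). ∎

**Proof of Theorem 1.** Let $f$ satisfy the hypotheses and lie in $G_n$ for all large $n$. Then $r_n$ is eventually finite. By (3), $n\beta(\eta nr_n)\to0$ for every $\eta>0$. Letting $\eta$ decrease slowly with $n$, we find numbers $b_n$ such that

$$b_n\ge\ln(4n),\qquad b_n=o(nr_n),\qquad n\beta(b_n)\to0. \tag{15}$$

For fixed $0<\epsilon<1/4$, inequality (13) now gives

$$\Delta_m\le2(r_m-\bar r_{m,k})^++o(r_m),\quad\text{uniformly in }\epsilon m/2\le k\le m. \tag{16}$$

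If (4) holds, take $k=\lceil\epsilon m\rceil$, let $m\to\infty$, and then let $\epsilon\downarrow0$. This proves (5) along all integers.

In the general case, (12) with $I=[n,2n)$ and (3) show that $ns_n/\ln n\to\infty$. Fix $\delta>0$ and call $m$ *bad* if $\Delta_m>3\delta r_m$. Let $\tau_j$ be the proportion of bad integers in $[2^j,2^{j+1})$.

Take $n=2^j$ large and $k=\lceil\epsilon n\rceil$. By (16), each bad $m\in[n,2n)$ satisfies

$$(r_m-\bar r_{m,k})^+>\delta r_m\ge\delta s_{2n}.$$

The right side of (14) is eventually at most $3\epsilon ns_n$, so $\tau_j\le3\epsilon s_n/(\delta s_{2n})$. Since $\epsilon$ is arbitrary,

$$\tau_j=o(2^{u_j}),\qquad\text{where }u_j=\log_2\big(s_{2^j}/s_{2^{j+1}}\big)\ge0 .$$

For large $n$ we have $1/n\le s_n\le D(f,g)$, and hence $\sum_{j\le J}u_j\le J+O(1)$. For any $A>0$, at most $J/A+O(1)$ indices $j\le J$ have $u_j>A$, and $\tau_j\to0$ along the other indices. It follows that $\sum_{j\le J}\tau_j=o(J)$.

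This sum bounds the sum of $1/m$ over the bad $m<2^{J+1}$. So the bad integers have logarithmic density zero for every $\delta$. Letting $\delta$ decrease sufficiently slowly with $m$ gives a single set of logarithmic density one along which $\Delta_m/r_m\to0$. ∎

**Proof of Theorem 3.** (a) For almost every $f$, (11) holds for all large $n$. Fix $0<\delta<1$. By (4), there is $\epsilon>0$ such that $k=\lceil\epsilon n\rceil$ satisfies $\bar r_{n,k}\ge(1-\delta/2)r_n$ for large $n$. Markov's inequality then gives

$$P\{D(f,\hat f_n)\le(1-\delta)r_n\}\le7\exp\Big(-\frac{\delta\epsilon^2nr_n}{40\,b}\Big)+2n\beta(b).$$

With $b=b_n$ from (15), the right side tends to zero. Under the additional hypotheses it is summable for $b=\ln(2n)+3\alpha^{-1}\ln n$, and the Borel–Cantelli lemma applies.

(b) Take $b=\ln(2n)$, so that $P(\Omega)=1$ for all $f\in\mathcal F$ once $2n\ge C$. As in Barron (1987), let $\tilde f$ be the average of the $k$ successive one-step conditional densities of $Q$. It uses fewer than $n+2k$ observations. By convexity and the chain rule, $ED(f,\tilde f)\le\mathcal D(Q)/k$. Thus $\sup_{f\in\mathcal F}\mathcal D(Q)/k\ge R_{n+2k}$, and (9) gives

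$$\inf_{f\in\mathcal F}P\{D(f,\hat f_n)\le R_{n+2k}-s\}\le6\exp\Big(-\frac{k^2s}{20\,n\ln(2n)}\Big),\qquad s>0 .$$

Take $k=\lceil\epsilon n\rceil$ with $\epsilon$ small and $s=\delta R_n/2$, and use (4). The last assertion of the theorem follows from the monotonicity of $R_n$ and the next lemma. ∎

**Lemma 3** *Let $\mathcal F$ be convex, $g\in\mathcal F$, and $cg\le f\le Cg$ for all $f\in\mathcal F$, where $c>0$. For every fixed $0<\eta<1$,*

$$R_n\le\frac{1+\eta/c}{(1-\eta)^2}\,R_{\lceil(1+\eta)n\rceil}+o(1/n).$$

**Proof of Theorem 4.** The examples use the secret sharing scheme of Shamir (1979). Divide $[0,1]$ into an interval $S_0$ of length $1/2$ and intervals $S_j$ of length $1/(2j(j+1))$, $j\ge1$. Choose positive masses $w_0,w_1,\dots$ with sum one and $w_0\ge1/2$. Choose also integers $K_j\ge0$ and powers of two $q_j\ge2(K_j+1)^2$.

Cut $S_j$ into $q_j^2$ equal cells, indexed by the pairs $(u,v)$ of elements of the field with $q_j$ elements. We call $u$ the column of the cell. Under the prior, $\theta_1,\theta_2,\dots$ are independent, and $\theta_j$ is a uniformly chosen polynomial of degree at most $K_j$ over this field.

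The density $f$ equals $2w_0$ on $S_0$. On $S_j$ it spreads the mass $w_j$ uniformly over the $q_j$ cells $(u,\theta_j(u))$, where its value is $2j(j+1)w_jq_j$.

Let $I_j$ be the number of columns of $S_j$ that contain one of $X_1,\dots,X_n$. If $I_j>K_j$, the data determine $\theta_j$, and $f_n=f$ on $S_j$. If $I_j\le K_j$, then $\theta_j(u)$ is uniform under the posterior for each unvisited column $u$, by Lagrange interpolation. Each such column contributes $(w_j/q_j)\ln q_j$ to the error. Hence, with $\ell_j=\ln q_j$,

$$D(f,f_n)=\sum_{j\ge1}w_j\ell_j\Big(1-\frac{I_j}{q_j}\Big)1_{\{I_j\le K_j\}}. \tag{17}$$

The law of this sum is the same for every $f$ in the family.

**Lemma 4** *Let $\ell_j>0$ with $\sum_jw_j\ell_j<\infty$. Let $r_n$ and $\Delta_n$ be the mean and the mean absolute deviation of the sum in (17). Then*

$$\frac14\sum_{j:\ 2nw_j\le K_j}w_j\ell_j\ \le\ r_n\ \le\ \sum_j\ell_j\min\Big\{w_j,\frac{2(K_j+1)}n\Big\}.$$

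*Suppose that, along a sequence of sample sizes, $j=j(n)\to\infty$, $nw_j\ge1$ and $nw_j-K_j=O(\sqrt{K_j+1})$. Then $\liminf\Delta_n/(w_j\ell_j)>0$ along this sequence.*

(a) Put $\kappa=3/(1-\gamma)>3$. Take $K_j=j^2$, the smallest permitted $q_j$, and $w_j=c_0j^{2-\kappa}$, with $c_0$ such that $w_0=1/2$. Then $f=O(j^6)$ on $S_j$, so (2) holds when $6\alpha<\kappa-3$.

For $j=\lfloor(c_0n)^{1/\kappa}\rfloor$ we have $K_j\le nw_j=K_j+O(j)$, and $2nw_i\le K_i$ for all $i\ge2j+2$. Lemma 4 gives

$$r_n\asymp\frac{j^3\ln j}{n}\asymp n^{-\gamma}\ln n,\qquad \Delta_n\ge c\,\frac{j^2\ln j}{n}\asymp r_n^{2/3}\Big(\frac{\ln n}n\Big)^{1/3}.$$

(b) Take $w_j=4^{-j}$, $K_j=2^j$ and $q_j=2^{2j+3}$. Then $\int f^2<\infty$, and Lemma 4 gives $r_n\asymp n^{-2/3}\ln n$. So (2) and (3) hold. At $n=8^j$ we have $nw_j=K_j$, and thus $\Delta_n\ge c\,j4^{-j}\asymp r_n$.

In the remaining examples $w_j=4^{-j}$ and $K_j=0$. Then

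$$r_n=\sum_j4^{-j}\ell_j(1-4^{-j})^n,$$

and Lemma 4 gives $\Delta_n\ge c\,4^{-j}\ell_j$ for $j=\lfloor\log_4n\rfloor$ and large $n$. If $\ell_j\asymp j$, it follows that $r_n\asymp\Delta_n\asymp\ln n/n$. If $\ell_j\asymp4^{(1-\gamma)j}$, it follows that $r_n\asymp\Delta_n\asymp n^{-\gamma}$.

(c) Take $q_j=2^j$. Then $\ell_j\asymp j$ and $f\le3$.

(d) Take $\log_2q_j=\lceil4^{(1-\gamma)j}\rceil$. On $S_j$ we have $\ln f\le\ell_j$, so $D(f,g)<\infty$. The largest index $j$ of a visited interval satisfies $4^j=O_P(n)$. The left side of (3) is therefore $O_P(n^{1-\gamma})$.

(e) Take $q_j=2$, so that $f\le2$ and each $\theta_j$ is a constant, $0$ or $1$. Keep the $\theta_j$ independent, but now give the event $\theta_j=1$ prior probability $e^{-\ell_j}$, where $\ell_j=4^{(1-\gamma)j}$. Let $f$ be the density with all $\theta_j=1$. On its support in $S_j$, we have $f_n=e^{-\ell_j}f$ until $S_j$ is visited, and $f_n=f$ afterwards. So (17) holds at this $f$ with these $\ell_j$. ∎

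## IV Proofs of the lemmas

**Proof of Lemma 1.** For almost every $f$, all the variables $\pi_m(X_1,\dots,X_m)$ are almost surely positive and finite. Put $X=(X_1,\dots,X_N)$, $Z=(X_{N+1},\dots,X_{N+k})$ and

$$V=\frac{Q(Z\mid X)\,\pi_N(X)}{\pi_{N+k}(X,Z)}.$$

By Fubini's theorem, $\int EV\,\Pi(df)\le1$. Hence $EV\le e^t$ outside a set of prior probability at most $e^{-t}$. Take $f$ outside this set, with $\mathcal D(Q)<\infty$. Almost surely,

$$\sum_{m=N}^{N+k-1}\ln\frac{f(X_{m+1})}{f_m(X_{m+1})}=\ln\frac{f^{\otimes k}(Z)}{Q(Z\mid X)}+\ln V .$$

The terms on the left have integrable negative parts and means $r_m$. Since $E\ln V\le\ln EV\le t$, the lemma follows. ∎

**Proof of Lemma 2.** Put $\epsilon=k/N\le1/2$. We have $b\ge1$, $N\le e^b$ and $p\le\epsilon/(10b)$.

*An elementary inequality.* For $a\ge0$ let

$$\varphi(a)=\big(\epsilon+(1-\epsilon)a\big)^{-p}+\epsilon+(1-\epsilon)a^p .$$

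The derivative $\varphi'(e^v)$ has the sign of

$$\chi(v)=(1+p)\ln\big(\epsilon+(1-\epsilon)e^v\big)-(1-p)v .$$

The function $\chi$ is convex and $\chi(0)=0$. Since $\ln(\epsilon+(1-\epsilon)e^v)\le v-\epsilon(1-e^{-v})$,

$$\chi(4b)\le8pb-\epsilon(1-e^{-4})<0 .$$

By convexity, $\chi\ge0$ on $(-\infty,0]$ and $\chi\le0$ on $[0,4b]$. So on $[0,e^{4b}]$ the maximum of $\varphi$ is $\varphi(1)=2$. For $a\ge1$ it is clear that $\varphi(a)\le2+a^p$. Thus

$$\varphi(a)\le2+a^p1_{\{a>e^{4b}\}}. \tag{18}$$

*One coordinate.* Let $T=(1+1/N)M$. Let $u\ge0$ be a bounded measurable function on $\mathcal X\cup\{*\}$ that vanishes on $B$. We claim that

$$E\big[(Tu(X_1))^{-p}\big]\le\frac{e^{1/N}}{E[u(Y_1)^p]}. \tag{19}$$

We have $Tu(x)=(1-\epsilon)u(x)+\epsilon s$, where $s=u(*)+k^{-1}\int ug$. If $s=0$, then $u=0$ $\bar\mu$-almost everywhere, and the right side of (19) is infinite. Otherwise we may assume $s=1$ by homogeneity. Then $u(*)\le1$ and $\int ug\le k\le e^b$.

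Since $f\le e^bg$ wherever $u>0$, and $p\le1/4$,

$$\int_{\{u>e^{4b}\}}u^pf\le e^be^{-4b(1-p)}\int ug\le e^{-b}\le\frac1N .$$

By (18),

$$E\big[(Tu(X_1))^{-p}\big]+E[u(Y_1)^p]\le\int\varphi(u)f\le2+\frac1N .$$

The product of the two expectations is therefore at most $(1+1/(2N))^2\le e^{1/N}$. This proves (19).

*Tensorization.* For a nonnegative random variable $V$, let $H(V)=1/E(1/V)$. Suppose that $V=\int V_y\,\bar\mu(dy)$, with the $V_y$ nonnegative and uniformly bounded. Then the reverse Minkowski inequality holds:

$$H(V)\ge\int H(V_y)\,\bar\mu(dy). \tag{20}$$

Indeed, if all $V_y\ge\delta>0$, the Cauchy–Schwarz inequality gives $H(V_y)\le H(V)^2E(V_y/V^2)$, and we integrate over $y$. In general, add $\delta$ to each $V_y$ and let $\delta\downarrow0$.

We show by induction on $l$ that

$$H\big((T^{\otimes l}F(X_1,\dots,X_l))^p\big)\ge e^{-l/N}E[F(Y_1,\dots,Y_l)^p]$$

for all bounded $F\ge0$ that vanish when a coordinate lies in $B$. The case $l=1$ is (19). For $l>1$, put

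$$V_y=\big(T^{\otimes(l-1)}[F(y,\cdot)](X_2,\dots,X_l)\big)^p,$$

which vanishes for $y\in B$. Applying (19) conditionally on $X_2,\dots,X_l$ shows that the left side is at least $e^{-1/N}H(V)$. Now use (20), and then the induction hypothesis for each $F(y,\cdot)$.

Finally, $M^{\otimes N}F=(1+1/N)^{-N}T^{\otimes N}F\ge e^{-1}T^{\otimes N}F$. So the case $l=N$ gives the lemma. ∎

**Proof of Lemma 3.** Put $m=\lceil(1+\eta)n\rceil$. For a function $v$ write $v_\eta=(1-\eta)v+\eta g$, and note that $f_\eta\in\mathcal F$.

Produce a sample of size $m$ from $f_\eta$ as follows. Independently at each step, take the next unused $X_i$ with probability $1-\eta$, and draw from $g$ otherwise. By Hoeffding's inequality, the probability of needing more than $n$ of the $X_i$ is exponentially small. In that case we output $g$, whose error is at most $\ln C$.

Otherwise, let $h$ be any estimate computed from the simulated sample. We output $v/\int v$, where

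$$v=\max\Big\{\frac{h-\eta g}{1-\eta},\,cg\Big\}.$$

To bound its error, let

$$\psi(a,a')=a\ln\frac a{a'}-a+a'=(a-a')^2\int_0^1\frac{(1-t)\,dt}{a'+t(a-a')}.$$

Since $\ln z\le z-1$, we have $D(f,v/\int v)\le\int\psi(f,v)$. Both $f$ and $v$ are at least $cg$, so the integral formula gives

$$\psi(f,v)\le\frac{1+\eta/c}{(1-\eta)^2}\,\psi(f_\eta,v_\eta).$$

With $c'=\eta+(1-\eta)c$, we have $v_\eta=\max(h,c'g)$ and $f_\eta\ge c'g$. As $\psi(a,\cdot)$ decreases on $(0,a]$, it follows that $\psi(f_\eta,v_\eta)\le\psi(f_\eta,h)$. The last function integrates to $D(f_\eta,h)$.

By convexity, averaging the output over the auxiliary randomness does not increase its risk. Taking the supremum over $f$ and the infimum over $h$ completes the proof. ∎

**Proof of Lemma 4.** Let $N_j$ be the number of observations in $S_j$, and put

$$\xi_j=(1-I_j/q_j)1_{\{I_j\le K_j\}}.$$

If $N_j\le K_j$, then $\xi_j\ge1/2$. When $2nw_j\le K_j$, this event has probability at least $1/2$ by Markov's inequality. This gives the lower bound on $r_n$.

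As long as $I_j\le K_j$, each new observation increases $I_j$ with conditional probability at least $w_j/2$. So, if $Z$ is binomial with parameters $n$ and $w_j/2$,

$$P\{I_j\le K_j\}\le P\{Z\le K_j\}\le(K_j+1)\,E\frac1{Z+1}\le\frac{2(K_j+1)}{nw_j}.$$

This gives the upper bound.

For the last assertion, condition on which observations fall outside $S_0\cup S_j$, and on their values. All terms of (17) except $w_j\ell_j\xi_j$ are then fixed. Let $n'$ be the number of remaining observations. By Chebyshev's inequality, $|n'-n(w_0+w_j)|\le\sqrt n$ with probability at least $3/4$.

On this event, $N_j$ is conditionally binomial with success probability tending to zero. Its mean differs from $nw_j$ by at most $2w_j\sqrt n=o(\sqrt{nw_j})$. Use the Poisson limit theorem along subsequences where $K_j$ is bounded, and the central limit theorem along those where $K_j\to\infty$. It follows that, for large $n$, both $\{N_j\le K_j\}$ and $\{N_j>K_j\}$ have conditional probability at least some constant $c>0$.

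In the first case $\xi_j\ge1/2$. In the second case, the first $K_j+1$ observations in $S_j$ lie in distinct columns with probability at least $1/2$, because $q_j\ge2(K_j+1)^2$, and then $\xi_j=0$. So the conditional mean distance of $\xi_j$ from any constant is at least $c/4$. Hence $\Delta_n\ge(3c/16)\,w_j\ell_j$ for large $n$. ∎
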